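# All Connected Components of the Generalized Critical Set of a Slightly Perturbed Polynomial Program, in Time Linear in Its Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pathfollowing methods for nonconvex problems may have to visit every connected component of the set of generalized critical points. We show how to find all of them for one-parametric problems with polynomial data and a ball constraint. After a random affine perturbation of size $2^{-b}$, our algorithm computes a graph homeomorphic to this set and approximates all its arcs. With probability at least $1-2^{-b}$ it succeeds within $\delta\cdot(L+b)^{O(1)}$ bit operations, where $L$ is the input size and $\delta$ is a geometric degree of the Fritz John systems. For a fixed number of constraints this is optimal in the worst case, up to the polynomial factor. The same bound holds, without perturbation, for compact real algebraic curves that are regular with margin $2^{-b}$. In multiobjective optimization, the method returns an approximately efficient approximate goal realizer or reports that the goal is unrealistic.

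**Keywords:** Parametric optimization, generalized critical points, connected components, pathfollowing with jumps, multiobjective optimization, bit complexity

## 1 Introduction

Our object is the one-parametric problem

$$P(t):\qquad \min\{g_0(x,t)\mid x\in\mathbb R^n,\ g_j(x,t)\le 0,\ j=1,\dots,m\},\qquad t\in[0,1].$$

A feasible point is a *generalized critical point* (g.c. point) if the $x$-gradients of $g_0$ and of the active constraints are linearly dependent (cf. [10]). The set of all such pairs $(x,t)$ is denoted by $\Sigma_{gc}$.

In [S], a problem of this form is used to realize the goal of a decision maker. One follows $\Sigma_{gc}$ from a known point at $t=0$, and reaching $t=1$ gives a goal realizer. If $t=1$ is not reached, nothing can be concluded, since the available jumps (cf. [6]) may miss other components. Finding all components is left open there (abstract and Remark 3.16). We ask:

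**Question 1:** How can every component be reached, and when may the search stop?

**Question 2:** What does a complete description of $\Sigma_{gc}$ cost?

Some global information is needed, because finitely many evaluations of a smooth function cannot exclude a narrow well. We assume

**(A1)** $g_0,\dots,g_m$ are real polynomials of total size at most $L$ (see Section 2),

**(A2)** $g_m(x,t)=\|x\|^2-p$.

As is customary in this theory, we obtain regularity by a small perturbation. For an integer $b\ge1$ put

$$g_j^\omega(x,t)=g_j(x,t)+a_j^Tx+c_j,\qquad j=0,\dots,m,$$

where the entries of $\omega=(a_j,c_j)_j$ are independent and uniform in $[-2^{-b},2^{-b}]$. Let $\Sigma^\omega_{gc}$ be the corresponding set of g.c. points.

For polynomials $F=(F_1,\dots,F_{N-1})$ in $N$ variables, define the *degree* $\delta(F)$ as the largest number of nondegenerate solutions of $(F_1,\dots,F_k)=c$ on a $k$-dimensional affine subspace of $\mathbb C^N$. The maximum is over $0\le k<N$, all $c$ and all subspaces.

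For $I\subset\{1,\dots,m\}$ with $|I|\le n$, the Fritz John system in the variables $x$, $t$, $\lambda=(\lambda_j)_{j\in I\cup\{0\}}$ is

$$F^I=\Big(\|\lambda\|^2-1,\quad (g_j^\omega)_{j\in I},\quad \sum_{j\in I\cup\{0\}}\lambda_j\nabla_xg_j^\omega\Big).$$

Put $\delta=\sum_I\max_\omega\delta(F^I)$.

**Theorem 1.1** *Assume (A1) and (A2).*

*(i) There is a randomized algorithm which, with probability at least $1-2^{-b}$ over $\omega$ and its own choices, stops after $\delta\cdot(L+b)^{O(1)}$ bit operations and returns a finite graph homeomorphic to $\Sigma^\omega_{gc}$. Its vertices are given to accuracy $2^{-b}$ and include all g.c. points at $t=0$ and $t=1$. Its edges are approximated to the same accuracy by piecewise polynomial arcs. The algorithm need not know $\delta$.*

*(ii) If the data have degree at most $d\ge2$ in $x$ and in $t$, then*

$$\delta\le (nd)^{O(1)}\sum_k\binom mk\binom nk d^k(d-1)^{n-k}\le (nd)^{O(1)}(2n+1)^m(d-1)^n .$$

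There can be $(d-1)^n$ components already for $m=1$ (Example 4.1). For structured data, $\delta$ can be polynomial although the bound in (ii) is exponential (Example 4.2).

**Earlier work.** Symbolic methods solve square systems at a cost quadratic in a geometric degree [5] or in a multihomogeneous Bézout number [14]. Our degree is the analogue of that in [5] with arbitrary right-hand sides. For connectivity on a real curve given by a rational parametrization, the best bound we know is essentially the sixth power of its degree and bit size [9]. These methods are exact and need no conditioning margin. Ours needs a margin or a perturbation, and its cost is polynomial in the number of bits of either.

Real curves are decomposed numerically in [12], without a complexity bound. Step bounds for certified pathfollowing grow with a power of the condition number (cf. [2]); a logarithmic average bound in one variable is proved in [11]. We know of no published bound for Question 2 that is linear in the degree.

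**The method.** There are two main steps. First, a regular curve in a box is covered by polynomially many Taylor discs per unit of degree (Proposition 3.1). Second, a random hyperplane almost always meets a given piece of a complex curve in a moderately larger box (Lemma 3.3). Hence one can jump from curve to curve, starting at a single point, without approaching infinity.

Several ingredients are borrowed. Networks of solution curves appear in [3], adding one equation at a time in [5, 8], and high-order predictors in [7, 15]. Coverings of hypersurfaces by logarithmically many charts are studied in [4]. Lemma 2.2 follows Yomdin [16]. Lemma 3.3 is a form of the classical principle that a holomorphic curve omits few hyperplanes.

## 2 Theoretical Background and Basic Procedures

We write $|\cdot|$ for the maximum norm, $B(R)=\{|z|\le R\}$, and $D(w,r)$ for an open disc in $\mathbb C$.

A list of polynomials has *size* at most $L$ if it has at most $L$ variables and is computed by at most $L$ additions and multiplications, where every intermediate result has degree at most $L$ and coefficient $\ell_1$-norm at most $2^L$. Constants are rationals of bit length at most $L$, or random numbers whose digits are read on request. For polynomials listed by monomials, the size is polynomial in the input length and the degree.

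By "poly" we mean a quantity at most $(L+b)^{O(1)}$. Derivatives and Jacobian minors have size poly. We apply statements with $L,b$ replaced by such quantities; the depth of these substitutions is bounded.

Cramer's rule and Kantorovich's theorem give the following.

**Lemma 2.1** *Let $G$ be a square system of size at most $L$. There is $\gamma=2^{-\rm poly}$ with the following property. If $|z|\le2^b$ and $|\det DG(z)|\ge2^{-b}$, then $G$ is injective on the $\gamma$-ball about $z$. If also $|G(z)|\le\gamma^2$, Newton's method from $z$ converges quadratically to a zero within distance $|G(z)|/\gamma$.* □

We call a point *known* if it is given as such a zero, with a dyadic starting point. Any polynomial number of its digits can then be computed in time poly. Distinct known zeros of one system are $2^{-\rm poly}$ apart. In particular, we can decide whether a known zero of a real system is real.

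We shall also have to recognize points met before. They will belong to a family of at most $2^{\rm poly}$ points, any two of which are equal or $2^{-\rm poly}$ apart. An independent random real linear form separates all distinct pairs by $2^{-\rm poly}$, except with probability $2^{-b}$. A balanced search tree on its values performs each search in time poly.

**Lemma 2.2** *Let $\Phi:\mathbb K^p\to\mathbb K^q$ have size at most $L$, where $\mathbb K=\mathbb R$ or $\mathbb C$. Let $c$ be uniform in a box in $\mathbb K^q$ with sides at least $2^{-b}$. For some $\eta=2^{-\rm poly}$, with probability at least $1-2^{-b}$, every $z\in B(2^b)$ with $|\Phi(z)-c|\le\eta$ has a $q\times q$ minor of $D\Phi(z)$ of modulus greater than $\eta$. For $p<q$ this means that no such $z$ exists.*

*Proof.* Put $\Psi(z,v)=\Phi(z)+\eta v$, regarded as a real map into $\mathbb R^{q'}$, and let $J=\det(D\Psi D\Psi^T)^{1/2}$. Over $\mathbb K$, a maximal minor of $(D\Phi,\eta\,\mathrm{Id})$ is a $q\times q$ minor of $D\Phi$ or contains a factor $\eta$. Hence every exceptional $c$ lies in $\Psi(A)$, where

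$$A=\{|z|\le2^b,\ |v|\le1,\ J\le\zeta\},\qquad \zeta=2^{\rm poly}\eta .$$

Let $A'$ consist of the lexicographically smallest points of the fibres of $\Psi|_A$. It is semialgebraic of dimension at most $q'$. It is defined by one block of quantifiers and polynomially many polynomials of degree poly. By quantifier elimination and the Oleinik–Petrovsky–Thom–Milnor bound [1, Chapters 14 and 7], its intersection with any affine subspace has at most $2^{\rm poly}$ components.

Projecting to the coordinate $q'$-planes shows that $A'$ has $q'$-dimensional measure at most $2^{\rm poly}$. By the area formula, $\operatorname{vol}\Psi(A)=\operatorname{vol}\Psi(A')\le2^{\rm poly}\zeta$. These factors do not depend on $\eta$, which we now choose small enough. □

Montel's theorem gives the next lemma.

**Lemma 2.3** *There is an absolute $\kappa\in(0,1)$ such that every holomorphic $f$ on $D(0,1)$ which omits $3$ and $4$ and has $|f(0)|\le2$ satisfies $|f|\le3$ on $D(0,\kappa)$.* □

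### Branches

Let $F:\mathbb C^N\to\mathbb C^{N-1}$ have size at most $L$. Let $T$ be the vector of signed maximal minors of $DF$. Thus $DF\,T=0$, and $Dh\,T=\pm\det D(F,h)$ for every polynomial $h$. Put

$$C=\{z\mid F(z)=0,\ T(z)\ne0\}.$$

This is a smooth curve. The degree $\deg C$ of its Zariski closure is at most $\delta(F)$.

If $q\in C$ and $T_i(q)\neq0$, then near $q$ the curve is a *branch* $z=\varphi(w)$ with $\varphi_i(w)=w$ and $\varphi'=T/T_i$. Let $\rho_i(q,\Lambda)$ be the supremum of the radii of discs about $q_i$ to which $\varphi$ extends holomorphically, with values in $C$ and $|\varphi'|\le\Lambda$.

Fix a power of two $R\in[1,2^b]$. A known point $q\in C$ is *admissible* if $|q|\le2R$ and $|T(q)|\ge2^{-b}$. An index $i$ *suits* $q$ if $|T_i(q)|\ge|T(q)|/2$. In that case Lemma 2.1 gives

$$\rho_i(q,3)\ge2^{-\rm poly}.\tag{2.1}$$

**Lemma 2.4** *Let $q$ be admissible, let $i$ suit $q$, and let $2^{-\rm poly}\le r\le R$. There is a test, running in time poly, which accepts whenever $\rho_i(q,3)\ge64r$ and accepts only if $\rho_i(q,9)\ge8r$. After acceptance, $|T_i\circ\varphi|\ge2^{-\rm poly}$ on $D(q_i,8r)$, and $\varphi$ can be evaluated there to polynomially many digits in time poly.*

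*Proof.* Write $w=q_i+16ru$. Let $Z(u)$ and $Y(u)$ be the Taylor polynomials of order $K$ of $\varphi$ and $1/(T_i\circ\varphi)$. Newton's method evaluates these functions on a disc of radius $2^{-\rm poly}$. So for $K={\rm poly}$ the discretized Cauchy formula gives their coefficients, to polynomially many digits, in time poly.

Let $\|\cdot\|_1$ be the coefficient $\ell_1$-norm, maximized over components. For $\beta={\rm poly}$ and $\varepsilon=2^{-\rm poly}$ chosen below, consider

$$\|Z'\|_1\le128r,\quad \|Y\|_1\le2^{\beta+2},\quad \|1-Y\,T_i(Z)\|_1\le\tfrac12,\quad \|F(Z)\|_1\le\varepsilon.\tag{2.2}$$

The test accepts only if (2.2) holds. It always accepts if (2.2) holds with the right-hand sides multiplied by $3/4$.

Suppose $\rho_i(q,3)\ge64r$. For $|u|<4$ we have $|\varphi|\le194R$, so $0<|T_i\circ\varphi|<M=2^{\rm poly}$. Harnack's inequality for $\log(M/|T_i\circ\varphi|)$ gives $|T_i\circ\varphi|\ge2^{-\beta}$ on $|u|\le2$. This fixes $\beta$. Cauchy's estimates give $\|Z'\|_1\le96r$ and $\|Y\|_1\le2^{\beta+1}$. The tails of both series have norm at most $2^{{\rm poly}-K}$. Thus the test accepts for a suitable $K={\rm poly}$.

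Conversely, suppose (2.2) holds. For $|u|\le1$ we have $|Z|\le130R$ and $|T_i(Z)|\ge2^{-\beta-3}$. Apply Lemma 2.1 to $(F,z_i-w)$ at $Z(u)$. For $\varepsilon$ small enough, chosen before $K$, Newton's method converges uniformly to a holomorphic map $\psi$ with

$$F(\psi)=0,\qquad |\psi-Z|\le r,\qquad |T_i(\psi)|\ge2^{-\beta-4}.$$

Since $\psi=q$ at $u=0$, it continues $\varphi$. On $D(q_i,8r)$, Cauchy's estimate gives $|\varphi'|\le8+\frac18$. □

### CHART

Given an admissible $q$, choose a suitable $i$. Try $r=R,R/2,R/4,\dots$ until the test accepts. By (2.1), this takes polynomially many trials. Choose $w_0\in r\mathbb Z[\sqrt{-1}]$ with $|w_0-q_i|\le r$, real if $q$ is real. Return the *chart* $(i,r,w_0,\varphi(w_0))$.

The branch has $|\varphi'|\le9$ on $D(w_0,7r)$. The *core* of the chart is $\varphi(\overline D(w_0,2r))$. Charts with equal $(i,r,w_0)$ are compared by the search tree above.

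**Lemma 2.5** *Given a chart and a polynomial $h$ of size at most $L$, one can compute in time poly a list of known zeros of $(F,h)$ on its branch. The list includes every zero $\varphi(w)$ with $|w-w_0|\le3r$ and $|Dh\,T|\ge2^{-b}$.*

*Proof.* At such a zero, $|(h\circ\varphi)'|=|Dh\,T/T_i|\ge2^{-\rm poly}$. On $D(w_0,4r)$, the Taylor polynomial of order $K$ approximates $h\circ\varphi$ within $2^{\rm poly}(4/7)^K$. By Rouché's theorem, for $K={\rm poly}$ a rounded version has a root within any prescribed distance $2^{-\rm poly}$ of $w$. All its roots can be approximated in time poly [13]. For those in $D(w_0,4r)$, evaluate $\varphi$ and keep the points that pass the criterion of Lemma 2.1 with a sufficiently small residual. □

## 3 Properties of the Method

The first result bounds the number of charts on the whole curve at once.

**Proposition 3.1** *As $q$ ranges over all admissible points, CHART returns at most $\deg C\cdot{\rm poly}$ different charts.*

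*Proof.* Let $e=L^2\ge\deg T$. Let $X$ be the normalization of an irreducible component of the projective closure of $C$, of genus $g$ and degree $\deg X$.

a) *We have $2g-2\le e\deg X$.* The vector $T$ induces a nonzero meromorphic vector field $v$ on $X$, with $v(z_l)=T_l$. Its divisor has degree $2-2g$, so it suffices to count its poles.

Let $P$ be a finite point. Let $\nu$ be the least order at $P$ of the functions $z_l-z_l(P)$, attained at the index $l$. Every polynomial has order $0$ or at least $\nu$ at $P$, and

$$\operatorname{ord}_PT_l=\nu-1+\operatorname{ord}_Pv.$$

A pole of $v$ would therefore force $T_l(P)\ne0$ and $\nu\ge2$. But $T_l(P)\neq0$ makes $z_l$ a local coordinate, so $\nu=1$. Hence $v$ has no finite poles.

At a point $P$ at infinity, let $\nu_P$ be the largest pole order of a coordinate, say $z_l$. Then $-\nu_P-1+\operatorname{ord}_Pv=\operatorname{ord}_PT_l\ge-e\nu_P$. So $v$ has a pole of order at most $e\nu_P$. Since $\sum\nu_P=\deg X$, the claim follows.

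b) *Exceptional points.* Fix $i$, and let $X_i$ be the disjoint union of those $X$ on which $T_i\not\equiv0$. Let $e_P$ be the local degree of $z_i$ at $P\in X_i$. By a) and the Riemann–Hurwitz formula,

$$\sum_P(e_P-1)\le(e+2)\deg C.$$

Let $S\subset X_i$ consist of the ramification points of $z_i$, the points at infinity, the zeros of $T_i$, and the points where a nonconstant slope $T_l/T_i$ equals $3$ or $4$. Bézout's theorem now gives

$$\sum_{P\in S}e_P\le\deg C\cdot{\rm poly}.\tag{3.1}$$

Let $U$ be a disc and $V$ a component of $z_i^{-1}(U)$. If $V\cap S=\emptyset$, then $V$ is a single branch over $U$ with values in $C$, whose nonconstant slopes omit $3$ and $4$. Otherwise, Riemann–Hurwitz and $\chi(V)\le1$ give

$$\deg(V\to U)\le1+\sum_{P\in V}(e_P-1)\le\sum_{P\in V\cap S}e_P.\tag{3.2}$$

c) *Counting.* For $r=R$ there are at most $49$ centres $w_0$, and at most $\deg C$ charts over each.

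Let $r<R$. The test rejected $2r$, so $\rho_i(q,3)<128r$. Put $A=1+128/\kappa$. The component over $D(w_0,Ar)$ containing $\varphi(w_0)$ also contains $q$. It must meet $S$, since otherwise Lemma 2.3, applied to the slopes, would give $\rho_i(q,3)\ge128r$.

Each point of $S$ lies over at most $(2A+1)^2$ of these discs. By (3.1) and (3.2), there are at most $\deg C\cdot{\rm poly}$ charts for the given $i$ and $r$. There are polynomially many pairs $(i,r)$. □

**Proposition 3.2** *Suppose $|T|\ge2^{-b}$ at all complex zeros of $F$ in $B(2R)$, and let $s$ admissible points be given. In time $(s+\deg C)\cdot{\rm poly}$, with probability at least $1-2^{-b}$, one can compute charts whose cores cover every component of $C\cap B(R)$ containing a given point.*

*Proof.* We first show that neighbouring charts cannot be much smaller. Let $q=\varphi(w)$ be an admissible point in a core, and let $l$ suit $q$. Put $M=|\varphi'(w)|\ge1$, so that $|\varphi_l'(w)|\ge M/2$.

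On $D(w,r)$ we have $|\varphi''|\le9/(4r)$. Hence $|\varphi'-\varphi'(w)|<1/20$ on $D(w,r/50)$. On this disc $\varphi_l$ is injective, its image contains $D(q_l,r/128)$, and $|\varphi'|/|\varphi_l'|<3$. Thus $\rho_l(q,3)\ge r/128$, and CHART$(q)$ returns a radius at least $2^{-13}r$. The new core therefore contains $\varphi(D(w,2^{-17}r))$.

Apply CHART to the given points. For every chart not seen before, consider the points $\varphi(w)$, where $w\in\overline D(w_0,2r)$ lies on the grid of mesh $2^{-19}r$. Apply CHART to all of them in $B(3R/2)$ and to none outside $B(2R)$. This requires a bounded number of calls per chart, so Proposition 3.1 gives the time bound.

The union of the resulting cores is compact. By the preceding estimate, it contains a neighbourhood in $C$ of each of its points in $B(R)$. Its intersection with $C\cap B(R)$ is thus open and closed in that set. □

The next lemma supplies the jumps.

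**Lemma 3.3** *Let $1\le R<R'$, suppose $T\neq0$ at all zeros of $F$ in $B(R')$, and let $q\in C\cap B(R)$. Let $\alpha$ be an affine function whose $N+1$ coefficients are independent and uniform in $[-1,1]^2\subset\mathbb C$. With probability at least $1-3(N+1)R/R'$, it has a zero on the component of $C\cap B(R')$ through $q$.*

*Proof.* Let $W$ be the component of $C\cap\{|z|<R'\}$ through $q$. Its boundary $\partial W=\overline W\setminus W$ lies in $\{|z|=R'\}$. For $f$ continuous on $\overline W$ and holomorphic on $W$, the maximum principle gives $|f(q)|\le\max_{\partial W}|f|$. By the Hahn–Banach and Riesz theorems, there is a measure $\vartheta$ on $\partial W$, of total variation at most $1$, with $f(q)=\int f\,d\vartheta$ for all such $f$.

If $\alpha$ has no zero on $\overline W$, we may take $f=1/\alpha$ and obtain

$$\frac1{\sqrt2(N+1)R}\le\frac1{|\alpha(q)|}\le\int\frac{d|\vartheta|}{|\alpha|}.$$

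For $|z|=R'$, integration over the coefficient of a largest coordinate gives $\mathbb E\,|\alpha(z)|^{-1}\le2/R'$. The measure $\vartheta$ does not depend on $\alpha$, so Fubini's theorem and Markov's inequality finish the proof. □

**Theorem 3.4** *Let $G=(G_1,\dots,G_N)$ be a square system of size at most $L$. With probability at least $1-2^{-b}$, in time $\delta(G_1,\dots,G_{N-1})\cdot{\rm poly}$, one can compute a list of known zeros containing all zeros with $|z|\le2^b$ and $|\det DG(z)|\ge2^{-b}$.*

*Proof.* Draw $c\in\mathbb C^N$ uniformly from a box about $0$ of side $2^{-\rm poly}$. By Lemma 2.1, if the side is small enough, each required zero is the Newton limit of a solution of $G=c$ in $B(2^{b+1})$.

Draw independent affine functions $\alpha_1,\dots,\alpha_N$ as in Lemma 3.3. Define

$$P_k=\{G_j=c_j\ (j\le k),\ \alpha_j=0\ (j>k)\},\qquad C_k=\{G_j=c_j\ (j<k),\ \alpha_j=0\ (j>k)\}.$$

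Thus $P_{k-1}=C_k\cap\{\alpha_k=0\}$ and $P_k=C_k\cap\{G_k=c_k\}$.

Put $R_N=2^{b+1}$ and $R_{k-1}=MR_k$, where $M$ is the least power of two exceeding $3N(N+1)L^N2^{b+2}$. Then $R_0=2^{\rm poly}$. All constant terms in these systems are random. By Lemma 2.2, except with probability $2^{-b-2}$, each system has a maximal minor of modulus at least $2^{-\rm poly}$ at each of its solutions in $B(2R_0)$. We use one such margin for all $k$.

Neither $C_k$ nor $P_k$ depends on $\alpha_k$, and $P_k$ has at most $L^N$ nondegenerate points. By Lemma 3.3, except with further probability $2^{-b-2}$, the following holds for all $k$:

$$\text{every point of }P_k\cap B(R_k)\text{ is joined to }P_{k-1}\text{ within }C_k\cap B(R_{k-1}).\tag{3.3}$$

Compute $P_0\cap B(R_0)$ by linear algebra. Suppose we have a list of points of $P_{k-1}$ which contains all those in $B(R_{k-1})$ and none outside $B(2R_{k-1})$. Apply Proposition 3.2 to $C_k$ with $R=R_{k-1}$. Then apply Lemma 2.5 to $G_k-c_k$ in every chart. By (3.3) we obtain all of $P_k\cap B(R_k)$, and discarding large points gives the next list.

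Since $\deg C_k\le\delta(G_1,\dots,G_{N-1})$, each of the $N$ stages has the stated cost. The search trees can be given total failure probability $2^{-b-2}$. Finally, apply Newton's method for $G$ to the last list, with Lemma 2.1 as the acceptance criterion. □

We now pass to real curves. Here the input is not perturbed.

**Theorem 3.5** *Let $F:\mathbb R^N\to\mathbb R^{N-1}$ and $h_1,\dots,h_s$ have total size at most $L$, and let $0\le s'\le s$. Assume*

$$K=\{z\in\mathbb R^N\mid F(z)=0,\ h_j(z)\le0\ (j\le s')\}\subset B(R),$$

*and that every real zero $z$ of $F$ in $B(20R)$ satisfies*

**(R1)** $|T(z)|\ge2^{-b}$,

**(R2)** *if $|h_j(z)|<2^{-b}$, then $|Dh_j(z)T(z)|\ge2^{-b}$ and $|h_{j'}(z)|\ge2^{-b}$ for all $j'\ne j$.*

*Then, with probability at least $1-2^{-b}$, in time $\delta(F)\cdot{\rm poly}$, one can compute a finite graph homeomorphic to $K$. Its vertices are known and include all zeros of the $h_j$ in $K$. Its edges are approximated within $2^{-b}$ by piecewise polynomial arcs.*

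*Proof.* a) *Vertices.* By (R1) and (R2), $K$ is a compact one-dimensional manifold with boundary. Add to the list of the $h_j$ the functions $T_l^2-\gamma_l$, $l=1,\dots,N$, with independent $\gamma_l$ uniform in $(0,4^{-b})$. The vertices will be the zeros in $K$ of the functions in this list.

Every component contains a vertex. This is clear for an arc. On a closed curve, some $|T_l|$ is at least $2^{-b}$ somewhere, whereas $T_l=0$ at a maximum of $z_l$. Thus $T_l^2$ takes the value $\gamma_l$.

b) *Margins.* The real curve in $B(20R)$ has length at most $40RNL^N$, as one sees by projecting to the axes. Let $\eta<2^{-b}$. By (R1), the values of $T_l^2$ at points of this curve with $|D(T_l^2)\,T|\le\eta$ have measure at most $2^{\rm poly}\eta$.

By (R2) and Bézout's theorem, the part of the curve where $|h_j|\le\eta$ has length at most $2^{\rm poly}\eta$. Its image under $T_l^2$ has measure of the same order. Finally, every other function in the list has at most $2^{\rm poly}$ nondegenerate zeros on the curve, and these do not depend on $\gamma_l$.

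Hence, except with probability $2^{-b-2}$, the following holds at every zero of a function $h$ in the list, on the real curve in $B(20R)$: the number $|Dh\,T|$ and the moduli of all other functions in the list are at least $2^{-\rm poly}$. In particular, these zeros are $2^{-\rm poly}$ apart.

Apply Theorem 3.4 to each system $(F,h)$. The margins let us select the real zeros that lie in $K$. This gives all vertices, and there are at most $\delta(F)\cdot{\rm poly}$ of them.

c) *Edges.* Start at each vertex in each direction $\pm T$ that leads into $K$. At a boundary point, the sign of $Dh\,T$ identifies this direction.

At the current point $q\in K$, call CHART. The branch is real over real $w$ and stays in $B(20R)$ for $|w-q_i|\le2r$. Lemma 2.5 therefore finds all real zeros of all functions in the list over this interval.

If the first zero ahead is within $5r/4$ of $q_i$, end the edge there. If there is none within $7r/4$, make a *full step* to a multiple of $r/8$ lying between $3r/4$ and $r$ ahead. In the intermediate case either action is allowed. A full step stays in $K$ and ends at arc distance at least $r/4$ from all zeros. So every decision about order has a margin $2^{-\rm poly}$.

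Each edge is traced once in each direction. Full steps with the same direction do not overlap, and a full step lies in the core of its chart. Thus each chart is used for at most ten full steps. By Proposition 3.1, the total number of steps on all edges is $\delta(F)\cdot{\rm poly}$. The search tree identifies the terminal vertices, and Taylor polynomials of the branches give the approximating arcs. □

We return to $P(t)$. For each $I$, let $H_I$ be the list

$$-t,\qquad t-1,\qquad g_j^\omega\ \ (1\le j\le m,\ j\notin I),\qquad \lambda_j\ \ (j\in I).$$

Let $K_I$ be the set of real zeros of $F^I$ at which the functions of the first three kinds are nonpositive. By (A2), all $K_I$ lie in $B(R)$ for some $R=2^{\rm poly}$. With $\pi(x,t,\lambda)=(x,t)$ we have

$$\Sigma^\omega_{gc}=\bigcup_{|I|\le n}\pi(K_I).\tag{3.4}$$

Indeed, if more than $n$ constraints are active, any $n$ of them may be taken as $I$.

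**Proposition 3.6** *With probability at least $1-2^{-b-1}$, the following statements hold.*

*(i) Every pair $F^I,H_I$ satisfies (R1) and (R2) with $2^{-\rm poly}$ in place of $2^{-b}$.*

*(ii) For every set $A$ of $n+1$ constraints, the Jacobian determinant of $(g_j^\omega)_{j\in A}$ with respect to $(x,t)$ has modulus at least $2^{-\rm poly}$ at the real zeros in $B(R)$.*

*(iii) At a real zero of $F^I$, the point $(x,t)$ determines $\lambda$ up to sign.*

*Proof.* (i) Let $k=|I|$. Consider the zeros at which $|\lambda_\nu|$ is largest, for a fixed $\nu\in I\cup\{0\}$. Put $y=\lambda/\lambda_\nu$ and $u=(x,t,(y_j)_{j\ne\nu})\in\mathbb R^{n+k+1}$. Fix all $a_j$ with $j\ne\nu$. The equations other than $\|\lambda\|^2=1$ become

$$a_\nu=-\nabla_xg_\nu-\sum_{j\ne\nu}y_j\nabla_xg_j^\omega,\qquad c_j=-g_j-a_j^Tx\quad(j\in I).$$

After substituting for $a_\nu$ in the second group, they read $(a_\nu,(c_j)_{j\in I})=\Phi(u)$. Here $\Phi$ is a polynomial map into $\mathbb R^{n+k}$ that does not depend on the left-hand side.

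The remaining equation $\lambda_\nu^2\|y\|^2=1$ has derivative $2/\lambda_\nu$ in $\lambda_\nu$, and $(k+1)^{-1/2}\le|\lambda_\nu|\le1$. The changes of variables and of equations multiply the Jacobian by matrices which, like their inverses, have norm at most $2^{\rm poly}$. It therefore suffices to prove the margins for $\Phi$. Lemma 2.2 gives (R1).

Now select one or two functions from $H_I$; the pair $-t,\,t-1$ can be ignored. For a selected $g_j^\omega$, append the equation $c_j=-g_j-a_j^Tx$. For any other selected function, freeze the corresponding coordinate at $t=0$, $t=1$ or $y_j=0$. One selected function gives a square map, and two give more equations than unknowns.

If the selected functions have modulus at most $\eta'$ at a zero of $F^I$, freezing changes the values and minors by at most $2^{\rm poly}\eta'$. For sufficiently small $\eta'=2^{-\rm poly}$, Lemma 2.2 thus gives both parts of (R2). There are $2^{\rm poly}$ choices of $I$, $\nu$ and selected functions, so a union bound applies.

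(ii) This is Lemma 2.2 with the random constants $(c_j)_{j\in A}$.

(iii) Suppose there are two independent multiplier vectors. By taking linear combinations, make their entries at some indices $\nu,\nu'$ equal to $(1,0)$ and $(0,1)$. As above, $(a_\nu,a_{\nu'},(c_j)_{j\in I})\in\mathbb R^{2n+k}$ is then a polynomial function of $n+1+2(k-1)$ variables. This number is less than $2n+k$ because $k\le n$. The event has probability zero. □

**Proof of Theorem 1.1.** (i) Apply Theorem 3.5 to every $K_I$, with total failure probability at most $2^{-b-2}$. By Proposition 3.6 this costs $\delta\cdot{\rm poly}$. By (3.4) and compactness, $\Sigma^\omega_{gc}$ is the quotient of the disjoint union of the $K_I$ under $\pi$. It remains to compute the identifications.

The map $\lambda\mapsto-\lambda$ changes each $T_l$ at most by a sign, so it preserves the vertices. It has no fixed point and hence pairs off the edges. The partner of an edge is found from its initial vertex and direction.

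Suppose $z\in K_I$ is not a vertex and $\pi(z)=\pi(z')$ with $z'\in K_{I'}$. The active set at $\pi(z)$ is $I$, so $I'\subset I$. Pad the multiplier of $z'$ with zeros. By Proposition 3.6(iii), it equals that of $z$ up to sign. No $\lambda_j$ with $j\in I$ vanishes at $z$, so $I'=I$. Thus all further identifications are between vertices.

At a vertex of $K_I$ exactly one function of the enlarged list vanishes. So its active set $A$ is known, and equals $I$ or $I\cup\{j\}$. Only vertices with the same $A$ need to be compared.

- If $|A|\le n$, pad their multipliers to obtain vertices of $K_A$. Their projections agree exactly when these vertices agree up to the sign of $\lambda$.
- If $|A|=n+1$, their projections are equal or $2^{-\rm poly}$ apart, by Proposition 3.6(ii) and Lemma 2.1.

In both cases the search tree finds the identifications in time poly per vertex, with total failure probability at most $2^{-b-2}$.

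(ii) We use [14, Proposition 3]. If $M$ polynomials have degrees $d_{ij}$ in blocks of $n_j$ variables, then the codimension-$M$ part of their zero set has degree at most the sum of the coefficients of $\prod_i\sum_jd_{ij}\theta_j$, taken modulo all $\theta_j^{n_j+1}$.

Take the blocks $x,t,\lambda$ and put $k=|I|$. An initial segment of $F^I$ containing $i$ gradient equations gives

$$2\theta_\lambda\,(d\theta_x+d\theta_t)^k\,((d-1)\theta_x+d\theta_t+\theta_\lambda)^i .$$

At most one factor contributes $\theta_t$, which leaves at most $2n+1$ choices. The gradient factors contribute $\theta_x^\alpha\theta_\lambda^\beta$ with $\alpha\le n-k+1$ and $\beta\le k$. Each such contribution is at most

$$2d^{k+1}\binom{\alpha+\beta}\beta(d-1)^\alpha\le2(n+1)d^{k+2}\binom nk(d-1)^{n-k}.$$

Shorter segments give at most $2(k+1)d^k$. Summing over $I$ proves the first inequality. The second follows from $d\le2(d-1)$ and $\binom nk\le n^k$. □

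For the dialogue procedure, consider polynomial objectives $f_k$, polynomial constraints $q_j$, a rational goal $\mu$, and the goal set

$$M(\mu)=\{x\mid q_j(x)\le0,\ f_k(x)\le\mu_k\text{ for all }j,k,\ \|x\|^2\le p\}.$$

The embedding of [S] imposes the ball constraint together with

$$tq_j+(t-1)q_j^0\le0,\qquad t(f_k-\mu_k)+(t-1)f_k^0\le0,$$

for positive constants $q_j^0,f_k^0$. Choose positive rational weights $w_k$, put $f=\sum w_kf_k$, and use the objective $(1-t)\|x-x^0\|^2+tf(x)$. Let $L$ and $\delta$ refer to this problem.

**Corollary 3.7** *Let $\varepsilon=2^{-b}$. With probability at least $1-2^{-b}$, in time $\delta\cdot{\rm poly}$, one obtains either the correct answer that $M(\mu)=\emptyset$, or a point $x$ that violates each inequality of $M(\mu)$ by at most $\varepsilon$ and satisfies $f(x)\le f(x')+\varepsilon$ for all $x'\in M(\mu)$.*

*Proof.* Relax every constraint of the embedding by $\varepsilon/2$; this does not change $\delta$. Apply Theorem 1.1 with a polynomially larger $b$, so that perturbation and rounding each change the relevant function values by at most $\varepsilon/8$.

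The perturbed feasible set at $t=1$ is compact and contains $M(\mu)$. If it is nonempty, a global minimizer is a g.c. point by the Fritz John theorem, hence a vertex. So if there is no vertex at $t=1$, the goal is unrealistic. Otherwise return the vertex at $t=1$ with the least computed value of $f$. □

**Remark 3.8** (i) No constraint qualification is assumed. The graph also shows which g.c. points can be reached from the starting point without a jump, and it supplies a jump target on every other component.

(ii) Theorem 1.1 describes the perturbed problem. For degenerate data its graph may differ from the unperturbed critical set. Completeness holds with the stated probability and is not certified. We have made no attempt to reduce the polynomial factors.

## 4 Examples

**Example 4.1** (the bound is attained). Let $\mathrm{Ch}_d$ be the Chebyshev polynomial of degree $d\ge 3$, and put

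$$m=1,\qquad g_0=\sum_{i=1}^n\mathrm{Ch}_d(x_i),\qquad g_1=\|x\|^2-3n.$$

At consecutive zeros of $\mathrm{Ch}_d$, its derivative alternates in sign and has modulus at least $d$. So $\mathrm{Ch}_d'+a$ has $d-1$ zeros in $(-1,1)$ whenever $|a|\le1/2$. For every $\omega$, the objective therefore has $(d-1)^n$ isolated critical points $x$ at which the constraint is inactive. Each segment $\{x\}\times[0,1]$ is a component of $\Sigma^\omega_{gc}$.

Listing the components takes at least $(d-1)^n$ operations, and adding inactive constraints gives the same for every fixed $m$. Theorem 1.1 uses $(d-1)^n\cdot{\rm poly}$ operations in this case.

**Example 4.2** (the degree can be small). Suppose

$$g_j(x,t)=\phi_j(Q_1(x),\dots,Q_r(x),t),$$

with quadratic $Q_i$ and polynomials $\phi_j$ of degree at most $d$. The bound of Theorem 1.1(ii) is then of order $(2d-1)^n$ or more.

Introduce variables $y_i=Q_i(x)$ and the block $(t,\lambda,y)$, of length $\nu\le m+r+2$. Each square system in the definition of $\delta(F^I)$ becomes a system of $n+\nu$ equations with the same nondegenerate solutions. Of these, $r$ are quadratic in $x$ and the rest are affine in $x$. All have degree at most $d+1$ in the new block. The two-homogeneous Bézout bound gives

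$$\delta(F^I)\le\binom{n+\nu}{\nu}2^r(d+1)^\nu .$$

For fixed $m$ and $r$, the algorithm thus finds all components of the perturbed problem in polynomial time. It does not need to be told that the data have this form.
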